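# A Sharp Threshold for Multi-image Alignment under Random-Walk Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the registration of $K$ noisy frames of an unknown image whose position follows a random walk with small steps. The image is Gaussian with a flat spectrum and has $N_p$ pixels, each frame has signal-to-noise ratio (SNR) $\rho$, and the steps have variance $D$. We prove a sharp threshold in the number $\kappa=N_pK\rho^2/D$. Below it, every estimator makes errors of the order of the total drift. Above it, the errors are of the order of one resolution element, however long the drift. The threshold does not depend on the bandwidth of the image. We give a variational formula for it and show that it lies between $5.85$ and $12\pi$ when the drift is small compared with the field of view. A polynomial-time estimator succeeds within a constant factor of the threshold. All of this takes place at noise levels where a pair of frames carries asymptotically no information about its relative shift.

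## I. Introduction

In electron microscopy and low-light photography, an exposure is often divided into many short frames so that motion can be removed before averaging. Each frame may then be almost pure noise. The shifts, however, are strongly correlated, because the scene moves little from one frame to the next. How much noise can such a sequence tolerate, and how much does each additional frame help?

Aguerrebere, Delbracio, Bartesaghi and Sapiro [1] studied these questions for independent shifts. Their Cramér-Rao and Ziv-Zakai bounds, with the experiments in [1], [2], indicate a critical SNR that decreases as frames are added. Lower bounds alone cannot locate it. The first problem they leave open is to treat correlated shifts, in particular a random walk.

In this work we find the critical SNR for random-walk motion and the flat-spectrum image model of [1]. The optimal error jumps from the size of the whole trajectory to the size of a resolution element when $\kappa$ crosses a critical value.

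A heuristic explains the jump. Suppose the frames are aligned to within $r$ pixels, and $K\rho\le1$. Their average is a usable reference at about $N_p/r^2$ frequencies. Each frequency contributes an SNR of about $K\rho^2$ to the correlation with a frame, and the walk stays within distance $r$ for about $r^2/D$ frames. The product of these numbers is $\kappa$, whatever the value of $r$. Thus, in two dimensions, halving the error is equally hard at every scale.

The closest earlier work concerns related models. Burak *et al.* [3] proposed an approximate Bayesian decoder for an unknown image drifting over the retina. Tracking a *known* target is studied through directed polymers in [4], [5]. McCulloch and Nahum [5] argue, by renormalization and simulation, that optimal tracking in the plane succeeds at every SNR. For unknown signals with independent shifts, thresholds and rates are known in several regimes of multi-reference alignment [6]–[8]. To our knowledge, no sharp threshold has been published for an unknown image with random-walk shifts.

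Our variational formula is of the replica-symmetric type known for low-rank matrix estimation [9]. Its proof uses adaptive interpolation [10] and convexity, as in [11]. Such a formula describes one scale, and a further argument is needed to exclude recovery at all intermediate scales. There we split the likelihood ratio according to the overlap, as in [12], and estimate self-intersections of planar Brownian motion. Bass and Chen [13] found a related critical constant for exponential moments of these self-intersections.

Section II states the estimation problem. Sections III and IV treat a known and an unknown image, respectively. Section V gives the efficient estimator, Section VI compares the results with earlier bounds, and Section VII concludes. The proofs are in the appendices.

## II. Registration along a random walk: an estimation problem

### A. Image and motion model

The frames are shifted noisy copies of a periodic $n\times n$ image, with $n$ odd and $N_p=n^2$. As in [1], the image and the noise are Gaussian, with flat spectra on $|\omega|_\infty\le W/2$, where $W\le2\pi$. Keep one frequency from each pair $\pm\omega\ne0$ of $(2\pi/n)\mathbb Z^2$ in this band. The data are

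$$\tilde z_i(\omega)=\sqrt\rho\,u_\omega e^{-\mathrm i\omega\cdot\tau_i}+w_{i,\omega},\qquad i=1,\dots,K,\tag{1}$$

where all $u_\omega$ and $w_{i,\omega}$ are independent $\mathcal{CN}(0,1)$. Independently of these, $\tau_0=0$ and the steps $\tau_i-\tau_{i-1}$ are i.i.d. $\mathcal N(0,DI_2)$. Table I defines the three parameters that matter.

| Parameter | Meaning |
|---|---|
| $s=K\rho$ | SNR of the perfectly aligned average |
| $\kappa=N_pK\rho^2/D$ | Parameter governing the transition |
| $R_*=W\sqrt{KD}/2$ | Total drift relative to the resolution |

*Table I. Dimensionless parameters.*

We consider any sequence of problems such that, for some fixed $\eta>0$,

$$\kappa\text{ is fixed},\qquad s\to s_0\in[0,\infty),\qquad R_*\to\infty,\qquad K\ge R_*^{2+\eta}.\tag{2}$$

The last condition says that one step is small compared with the resolution $1/W$. Since $s^2=\kappa KD/N_p$, the case $s_0=0$ is that of a drift much smaller than the field of view.

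All statements apply far enough along the sequence. Unless stated otherwise, constants $C,c>0$ depend only on $\kappa,s_0,\eta$.

### B. Performance evaluation

Draw two frames $i,j$ independently and uniformly. The error of a possibly randomized estimator $\hat\tau$ is

$$\mathcal E=\big|(\hat\tau_i-\hat\tau_j)-(\tau_i-\tau_j)\big|_{\mathbb T},$$

where $|\cdot|_{\mathbb T}$ is Euclidean length modulo the image period. Ignoring the data gives an error of order $\sqrt{KD}$.

### C. Normalized form

In the constructions and proofs we measure lengths in units of $\sqrt{KD}$. Then $\tau_i=B_{i/K}$ for a standard planar Brownian motion $B$, and the period is $\ell=\sqrt\kappa/s$. The cells of the frequency lattice have area $4\pi^2s^2/\kappa$.

Let $\Omega_R$ be the set of retained frequencies with $|\omega|_\infty\le R$, so that $\Omega_{R_*}$ is observed. Then

$$s^2|\Omega_R|\le CR^2\quad(R\ge1),\qquad s^2|\Omega_R|\sim\frac{\kappa R^2}{2\pi^2}\quad(R\to\infty).\tag{3}$$

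With the unit vectors $e_\omega(\tau)=K^{-1/2}(e^{-\mathrm i\omega\cdot\tau_i})_{i\le K}$, model (1) reads

$$z_\omega=\sqrt s\,u_\omega e_\omega(\tau)+w_\omega.\tag{4}$$

The overlap of two trajectories at frequency $\omega$ is

$$Q_\omega=e_\omega(\tau')^*e_\omega(\tau)=\frac1K\sum_ie^{\mathrm i\omega\cdot(\tau_i'-\tau_i)}.$$

By the *divergence* of a set of observations we mean the Kullback-Leibler divergence of their law from that of pure noise.

## III. Performance limits: known image

The threshold will be expressed through a tracking problem with a known reference. Let $\square=[-1,1]^2$. For an even function $0\le\mu\le1_\square$, put

$$V_\mu(x)=\frac{\kappa}{4\pi^2}\int\mu(\xi)\cos(\xi\cdot x)\,d\xi.$$

Given $V=V_\mu$, choose vectors $U(x)$ in a real Hilbert space with $U(x)\cdot U(y)=V(x-y)$. They represent the translates of a reference with autocorrelation $V$. Let $Y$ be the signal $U(B_t)$, $0\le t\le T$, observed in standard white noise. Its divergence is

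$$\Psi_T(V)=\tfrac12TV(0)-I(B;Y).$$

**Lemma 1** (Appendix B).

*(a) The limit $\psi(V)=\lim_T\Psi_T(V)/T$ exists. Uniformly in $\mu$ and $T\ge2$,*
$$0\le\Psi_T(V)/T-\psi(V)\le C(\log T)/T.$$

*(b) Suppose $\psi(V)\ge\gamma>0$, and $|V(x)|\le\gamma/4$ for $|x|\ge A_0$. Let $B'$ be a posterior sample given $Y$ and any further observations. For every $\delta>0$ there are $A,T_0$, depending only on $\kappa,\gamma,A_0,\delta$, such that*
$$\frac1T\int_0^T\mathbb P(|B_t'-B_t|>A)\,dt\le\delta\qquad(T\ge T_0).$$

## IV. Performance limits: unknown image

### A. Variational formula

When the image is unknown, the reference must be learned from the data. The cost of doing so is described by

$$\phi_s(\mu)=\frac{-s\mu-\log(1-s\mu)}{s^2}=\sum_{k\ge2}\frac{s^{k-2}\mu^k}{k},\qquad\phi_0(\mu)=\frac{\mu^2}2.$$

For $0\le\epsilon<1$ define

$$f_\epsilon(s,\kappa)=\sup_\mu\Big\{\psi(V_\mu)-\frac\kappa{8\pi^2}\int\phi_s(\mu(\xi))\,d\xi\Big\}.\tag{5}$$

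The supremum is over even functions $0\le\mu\le1/(1+s)$ that vanish outside $\square\setminus\epsilon\square$. Taking $\mu=0$ shows that $f_\epsilon\ge0$.

**Proposition 1** (Appendix C). *There is $c_0>0$ such that, for $2\le R\le R_*$, the divergence of $(z_\omega)_{\omega\in\Omega_R\setminus\Omega_{\epsilon R}}$ is $R^2f_\epsilon(s,\kappa)+O(R^{2-c_0})$.*

Define

$$\kappa_c(s)=\inf\{\kappa:f_0(s,\kappa)>0\}.\tag{6}$$

By Appendix A, $t\mapsto\psi(tV)$ is convex and vanishes at zero, and $|\psi(V)-\psi(\tilde V)|\le\frac12\sup|V-\tilde V|$. Hence $f_0/\kappa$ is nondecreasing in $\kappa$, so $f_0$ is zero below $\kappa_c$ and positive above it. Also, $f_\epsilon$ is nonincreasing in $s$. Rescaling $\mu$ by $(1+s)/(1+s')$ shows that it is continuous in $s$.

### B. The threshold

**Theorem 1.** *Assume (2), and measure $\mathcal E$ in pixels.*

*(i) If $\kappa<\kappa_c(s_0)$, there are $C,c>0$ such that every sequence of estimators satisfies*
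$$\limsup\mathbb P\big(\mathcal E\le\epsilon\sqrt{KD}\big)\le C\epsilon^c\qquad\text{for all }0<\epsilon<1.$$

*(ii) If $\kappa>\kappa_c(s_0)$, a sample from the posterior satisfies*
$$\lim_{A\to\infty}\limsup\mathbb P(\mathcal E>A/W)=0.$$

*(iii) For every $s\ge0$,*
$$N_c/2\le\kappa_c(s)\le12\pi(1+s),$$
*where $N_c\approx11.70$ is the squared $L^2$ norm of the positive radial decaying solution of $\Delta v-v+v^3=0$ in the plane.*

Parts (i), (ii) and (iii) are proved in Appendices E, D and B, respectively. The ratio of the error scales in (i) and (ii) is $2R_*\to\infty$. Away from the critical value there is no intermediate regime.

## V. Approaching the threshold in polynomial time

We modify the align-and-average iteration of [1] in three ways. The bandwidth doubles at each stage, as in frequency marching [14]. The correlation of each frame with its own noise is removed, as with the leave-one-out references of [15]. Finally, all the shifts are updated jointly.

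Fix a small $h>0$. For a cutoff $R$, let $J=\lceil R^2/h^2\rceil$ and assign frame $i$ to block $\lceil iJ/K\rceil$. Let $\mathcal P_R$ consist of the trajectories that are constant on blocks, with values $x^{(j)}\in(h/R)\mathbb Z^2$ satisfying

$$|x^{(1)}|_\infty\le R^2,\qquad\sum_j|x^{(j+1)}-x^{(j)}|_1\le4Jh/R.$$

Define the score

$$\mathcal S_R(x,y)=\frac1{s|\Omega_R|}\operatorname{Re}\sum_{\omega\in\Omega_R}e_\omega(y)^*(z_\omega z_\omega^*-I)e_\omega(x).$$

The estimator proceeds as follows, translating each iterate so that its first value is zero.

1. Choose $R=2^{-k}R_*$ between $(\log R_*)^{1/4}$ and twice that value. Maximize $\mathcal S_R(x,x)$ over $\mathcal P_R$ by enumeration.
2. While $R<R_*$, double $R$ and replace $x$ by a maximizer of $\mathcal S_R(x,\cdot)$ over $\mathcal P_R$.

**Theorem 2** (Appendix F). *For each $0<\epsilon<1$ there are $h$ and $C_\epsilon$, depending only on $\epsilon$, with the following property. Under (2), if $\kappa\ge C_\epsilon(1+s_0)^2$, this estimator runs in time polynomial in $N_p$ and $K$. Its error in pixels satisfies $\limsup\mathbb P(\mathcal E>\epsilon/W)\le\epsilon$.*

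## VI. Comparison with earlier bounds

**Number of images.** When $s_0=0$, the critical SNR is

$$\rho_c=\sqrt{\frac{\kappa_c(0)\,D}{N_pK}}.$$

Within regime (2), each doubling of $K$ lowers it by 1.5 dB. The bounds in Theorem 1(iii) place it in an interval of about 4 dB.

**Pairwise alignment.** Given the shifts, the mutual information between two frames is $O(N_pW^2\rho^2)=O(DW^2/K)$, which tends to zero. Thus a pair of frames alone is useless on both sides of the threshold.

**Cramér-Rao bound.** The Fisher matrix of [1] assigns each frame an information of order $\kappa DW^4/(1+s)$. With the random-walk prior, this gives a Bayesian bound on the squared error of order $W^{-2}\sqrt{(1+s)/\kappa}$. Below the threshold, that bound is too small by a factor of order $R_*^2$.

**Natural images.** Suppose the spectral SNR is $\rho_n/|\omega|^2$. Adding noise and discarding frequencies produces model (1) with $\rho=2\rho_n/W^2$. Choosing $W$ to make $\kappa$ a large constant gives an error of order $(D/(N_pK\rho_n^2))^{1/4}$ pixels, whenever the resulting parameters satisfy the hypotheses of Theorem 1(ii). We do not prove a matching converse for this spectrum.

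## VII. Conclusions

For a flat-spectrum image moving along a random walk with small steps, alignment has the sharp threshold (6). Below it, the frames do not change the order of the error. Above it, they determine the relative shifts down to the scale of the image resolution. The bandwidth sets the final accuracy but has no effect on the threshold.

We have not evaluated $\kappa_c$ in closed form or analyzed the critical point. It also remains open whether a polynomial-time estimator reaches $\kappa_c$ itself.

## Appendix A. Gaussian channels

Consider observations $Y_a=\sqrt{\lambda_a}X_a+w_a$, with independent standard real Gaussian noises and signals having finite moments. Let $\mathcal L$ be the likelihood ratio with respect to pure noise, so that the divergence is $F=\mathbb E\log\mathcal L$. Primes denote independent posterior samples, and $\langle\cdot\rangle$ is the average over them. Given the data, the truth and these samples are i.i.d.

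**Derivatives.** By [16], [17], $F$ is convex in $(\lambda_a)$, and

$$\partial_aF=\tfrac12\mathbb E[X_a\cdot X_a'],\qquad\partial_a\partial_bF=\tfrac12\mathbb E\|\operatorname{Cov}(X_a,X_b\mid Y)\|_{\rm HS}^2.\tag{7}$$

For $\mathcal{CN}(0,I)$ noise, with signals viewed as real vectors, the prefactors are $1$ and $2$. Convexity and the first identity extend to Hilbert spaces by finite-dimensional projection.

**Comparison.** Let two signals be functions of $B$, with Gram kernels $G_0,G_1$ and divergences $F_0,F_1$. Observing them at SNRs $1-r$ and $r$ and applying (7) gives

$$F_1-F_0=\tfrac12\int_0^1\mathbb E_r[(G_1-G_0)(B,B')]\,dr.\tag{8}$$

Under each $\mathbb E_r$, both $B$ and $B'$ have the prior law.

**Side information.** Let $S_J=(B_{j/J}+J^{-1/2}\xi_j)_{j\le J}$, with independent standard Gaussian $\xi_j$. Its increments have variance at most $3/J$ per coordinate, so $I(B;S_J)\le J\log3$. Conditioning on $S_J$ increases a divergence by $I(S_J;Y)\in[0,J\log3]$. The conditional prior is Gaussian with deterministic covariance. Any two paths having this conditional law satisfy

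$$\mathbb E|B_t-B_t'|\le4J^{-1/2}.\tag{9}$$

**Change of amplitude.** In a complex channel, a candidate $X'$ has weight $\exp(2\sqrt\lambda\operatorname{Re}X'^*Y-\lambda\|X'\|^2)$. The average of this weight over the noise is $e^O$, where $O=2\lambda\operatorname{Re}X'^*X$.

Multiply the signal amplitude in some channels by $1+\beta$, keeping the same noise, and sum $O$ over these channels. The old likelihood ratio at the new data is $\mathcal L\langle e^{\beta O}\rangle$. Let $\mathcal L_\beta$ be the correct likelihood ratio at the new data. Since densities integrate to one,

$$\mathbb E\big[\mathcal L\langle e^{\beta O}\rangle/\mathcal L_\beta\big]\le1,\qquad\mathbb P(\mathcal L<e^{-y})\le e^{-y}.\tag{10}$$

**Lemma 2.** *Let $\tau$ have any Gaussian prior. Observe $m$ channels (4) at SNR $\sigma$, and channels $\sqrt{v_a}\,e_{\omega_a}(\tau)+w_a$ at arbitrary frequencies. Then $\operatorname{Var}(\log\mathcal L)\le4(m\sigma^2+\sum_av_a)$. In the problem of Section III, $\operatorname{Var}(\log\mathcal L)\le CT$.*

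*Proof.* Given $\tau$, a channel $z$ of type (4) is Gaussian, with real covariance at most $(1+\sigma)/2$. Its likelihood ratio is $(1+\sigma)^{-1}\exp(\frac\sigma{1+\sigma}|e^*z|^2)$. Thus the gradient of $\log\mathcal L$ in $z$ has norm at most $\frac{2\sigma}{1+\sigma}\langle|e'^*z|\rangle$, and $\mathbb E|e'^*z|^2=1+\sigma$. For the other channels the gradient has norm at most $2\sqrt{v_a}$. The Gaussian Poincaré inequality gives
$$\mathbb E\operatorname{Var}(\log\mathcal L\mid\tau)\le2\Big(m\sigma^2+\sum_av_a\Big).$$

Now write $\tau$ as an affine function of a standard Gaussian vector $\xi$ with density $p$. After shifting the frames back by their true shifts, the data are independent of $\xi$. Hence $\mathcal L=\int p(\xi+x)e^{H(x)}dx$, with $H$ independent of $\xi$. The gradient of its logarithm in $\xi$ is $-\langle\xi'\rangle$. A law with mean $a$ has divergence at least $|a|^2/2$ from $p$. Therefore
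$$\operatorname{Var}\mathbb E[\log\mathcal L\mid\tau]\le\mathbb E|\langle\xi'\rangle|^2\le2I(\tau;\text{data})\le2\Big(m\sigma^2+\sum_av_a\Big).$$
The last step bounds the information by the divergence conditional on $\tau$.

For Section III, discretize the integrals over time and frequency. The Gram kernels converge boundedly and pointwise. The likelihood ratios then converge in law, because they are uniformly approximated in $L^2$ by averages over finitely many sampled paths. Variance is lower semicontinuous under convergence in law. ∎

## Appendix B. Known image and explicit constants

**Proof of Lemma 1(a).** Divide $[0,mL]$ into blocks of length $L\ge2$, with data $Y_0,\dots,Y_{m-1}$. The chain rule and the Markov property give

$$\Psi_{mL}=m\Psi_L-\sum_jI(B_{jL};Y_j\mid Y_{<j}).$$

The same identity with unequal blocks shows that $\Psi$ is subadditive. Hence $\psi=\inf_L\Psi_L/L$.

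Let $\theta_j$ be the point of $L^{-1}\mathbb Z^2$ nearest to $B_{jL}$. Coding the increments gives the entropy bound $\mathsf H(\theta)\le Cm\log L$. Let $P_x$ be the law of a block whose path starts at $x$. Coupling the increments gives

$$\mathrm{KL}(P_x\|P_y)\le L\,(V(0)-V(x-y))\le CL|x-y|^2.\tag{11}$$

Thus $I(B_{jL};Y_j\mid Y_{<j})\le I(\theta;Y_j\mid Y_{<j})+C/L$. These terms sum to at most $Cm\log L$. Divide by $mL$ and let $m\to\infty$. ∎

**Proof of Lemma 1(b).** Constants here may depend on $\gamma$. Use the same blocks, since a final incomplete block is negligible for large $T$. Let $Z_j(x)$ be the likelihood ratio of $P_x$ evaluated at $Y_j$. By Lemma 2, Chebyshev's inequality, (11) and Pinsker's inequality,

$$\mathbb P\big(Z_j(\theta_j)<e^{\gamma L/2}\big)\le CL^{-1/2}.$$

The same holds for $\theta_j'$, since $(B',Y)$ and $(B,Y)$ have the same law.

Choose $A_1\ge1$ with $\mathbb P(\sup_{t\le L}|B_t|>A_1)\le e^{-\kappa L}$. Call $x$ *far* in block $j$ if it is at distance at least $A_0+A_1$ from the true path throughout that block. For such $x$, averaging over an independent Brownian motion $\tilde B$ and using $V\le\kappa$,

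$$\mathbb E[Z_j(x)\mid B]=\tilde{\mathbb E}\exp\int_0^LV(x+\tilde B_t-B_{jL+t})\,dt\le e^{\gamma L/4}+1.$$

For a deterministic sequence $x=(x_j)$, let $\mathcal N(x)$ count the blocks in which $x_j$ is far and $Z_j(x_j)\ge e^{\gamma L/2}$. Given $B$, these events are independent and have probability at most $2e^{-\gamma L/4}$. Hence $\mathbb Ee^{\gamma L\mathcal N(x)/4}\le3^m$.

If $p$ is the probability mass function of $\theta'$, it follows that $\mathbb E[p(\theta')e^{\gamma L\mathcal N(\theta')/4}]\le3^m$. Jensen's inequality gives

$$\tfrac14\gamma L\,\mathbb E\mathcal N(\theta')\le\mathsf H(\theta')+m\log3\le Cm\log L.$$

So the expected fraction of blocks in which $\theta_j'$ is far is at most $CL^{-1/2}$. In any other block, $|B_t'-B_t|\le A_0+6A_1$ unless one of the paths moves farther than $A_1$ from its starting point. That event has probability at most $2e^{-\kappa L}$. Take $L$ large. ∎

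**Proof of Theorem 1(iii).** The difference $b$ of two independent Brownian motions has generator $\Delta$. Jensen's inequality gives $\Psi_T\le\log\mathbb E\exp\int_0^TV(b_t)dt$. By the Feynman-Kac formula,

$$\psi(V)\le\sup_{\|v\|_2=1}\Big\{\int Vv^2-\|\nabla v\|_2^2\Big\}\le\frac{\|V\|_2^2}{2N_c}.$$

The last step uses Cauchy-Schwarz and Weinstein's inequality $\|v\|_4^4\le(2/N_c)\|\nabla v\|_2^2\|v\|_2^2$ [18]. Since $\phi_s(\mu)\ge\mu^2/2$, Parseval's identity bounds the cost in (5) below by $\|V\|_2^2/(4\kappa)$. Thus $f_0=0$ for $\kappa\le N_c/2$.

For the upper bound, take $\mu=(1-|\xi|^2)_+/(1+s)$ and put $k=\kappa/(1+s)$. Then

$$\tfrac12V(0)=\frac k{16\pi},\qquad2(V(0)-V(x))\le\mathcal I|x|^2,\qquad\mathcal I=\frac k{48\pi}.$$

Because $\phi_s(\mu)\le(1+s)\mu^2/2$, the cost is at most $k/(48\pi)$.

In terms of mutual information, (8) reads $I_1-I_0=\frac14\int\mathbb E_r[d_1^2-d_0^2]dr$, where $d_a$ is the distance between the signals of $B$ and $B'$. Contracting distances therefore reduces information (compare [19]). Hence $I(B;Y)$ is at most the information obtained by observing $\sqrt{\mathcal I}B_t$ in white noise.

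In that linear model the Kalman-Bucy variance is at most $\mathcal I^{-1/2}$ per coordinate. By Duncan's theorem [20], the information is half the integrated squared filtering error of the signal, so it is at most $T\sqrt{\mathcal I}$. Thus
$$f_0\ge\frac k{24\pi}-\sqrt{\frac k{48\pi}},$$
which is positive for $k>12\pi$. ∎

## Appendix C. The variational formula

Sums here are over $\Omega_R\setminus\Omega_{\epsilon R}$, and we may assume that $R$ is large. For $0\le\sigma\le s$ and $0\le v_\omega\le s^2$, let $F(\sigma,v)$ be the divergence of the observations

$$\sqrt\sigma\,u_\omega e_\omega(\tau)+w_\omega,\qquad\sqrt{v_\omega}\,e_\omega(\tau)+\tilde w_\omega.$$

Put $g(x)=x-\log(1+x)$ and $h_\sigma(q)=\partial_\sigma g(\sigma q)=\sigma q^2/(1+\sigma q)$.

**Lemma 3.** *For each $(\sigma,v)$ there are $q_\omega\in[0,1]$ such that, for all $(\tilde\sigma,\tilde v)$ in the same range,*

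$$F(\tilde\sigma,\tilde v)-F(\sigma,v)\ge\sum_\omega\big[(\tilde\sigma-\sigma)h_\sigma(q_\omega)+(\tilde v_\omega-v_\omega)q_\omega\big]-CR^{2-1/24}.$$

*Proof.* Let $\alpha=1/12$, and reveal $S_J$ with $J=\lceil R^{2-2\alpha}\rceil$. After shifting the frames by the conditional mean, the prior is a fixed centered Gaussian law.

Take a grid of mesh $R^{1-2\alpha}$ in $R\square$. It has $O(R^{4\alpha})$ points. At each point $a$, add a channel $\sqrt{\lambda_a}e_a(\tau)+w_a$ with $\lambda_a\in[\lambda_0,2\lambda_0]$, where $\lambda_0=R^{2-5\alpha}$. The resulting divergence $\tilde F$ satisfies $0\le\tilde F-F\le CR^{2-\alpha}$ for all $\sigma,v$. Expectations below refer to this enlarged model.

*Concentration of the overlaps.* Fix a grid point and omit its index. By (7), $q(\lambda)=\mathbb EQ=\partial_\lambda\tilde F$ is nondecreasing and lies in $[0,1]$. Write $m=\langle e'\rangle$, and let $\Sigma$ be the real posterior covariance of $e$. Then

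$$Q-\operatorname{Re}\langle Q\rangle=(e'-m)^*e+\mathrm i\operatorname{Im}m^*(e-m).$$

Each term has second moment at most $2\mathbb E\|\Sigma\|_{\rm op}\le(2\partial_\lambda q)^{1/2}$. The average of $\partial_\lambda q$ over $[\lambda_0,2\lambda_0]$ is at most $1/\lambda_0$. So $\mathbb E|Q-\operatorname{Re}\langle Q\rangle|$ averages to $O(\lambda_0^{-1/4})$.

Next, apply (10) to this channel with $\beta=\pm R^{-\alpha}$. By Jensen's inequality,

$$2\beta\lambda\operatorname{Re}\langle Q\rangle\le\log\mathcal L_\beta-\log\mathcal L+Z,\qquad\mathbb EZ_+\le1.$$

Both logarithms have standard deviation $O(R)$ by Lemma 2. By convexity, their means differ by at most $(2\beta+\beta^2)\lambda\,q((1+\beta)^2\lambda)$. Hence

$$\mathbb E\big[\operatorname{sign}(\beta)(\operatorname{Re}\langle Q\rangle-q(\lambda))\big]_+\le\big|q((1+\beta)^2\lambda)-q(\lambda)\big|+|\beta|+\frac{CR}{|\beta|\lambda_0}.$$

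The first term averages to $O(|\beta|)$, since $q$ is monotone and bounded. Thus $\mathbb E|Q_a-\mathbb EQ_a|$ averages to $O(R^{-\alpha})$.

If $a$ is the grid point nearest to $\omega$, (9) gives $\mathbb E|Q_\omega-Q_a|\le CR^{-\alpha}$. Put $q_\omega=\mathbb EQ_\omega$ and $\delta_\omega^2=\mathbb E|Q_\omega-q_\omega|^2$. Since $|Q_\omega|\le1$, by (3) we can fix $(\lambda_a)$ so that

$$s^2\sum_\omega\delta_\omega\le CR^{2-\alpha/2}.\tag{12}$$

*The derivatives.* By (7), $\partial_{v_\omega}\tilde F=q_\omega$ and $\partial_\sigma\tilde F=\sum_\omega\mathbb E[\bar u_\omega'u_\omega Q_\omega]$. Fix $\omega$ and omit it. Given the data and both paths, $u$ and $u'$ are independent, with means $\frac{\sqrt\sigma}{1+\sigma}e^*z$ and $\frac{\sqrt\sigma}{1+\sigma}e'^*z$. Both $e^*z$ and $e'^*z$ have law $\mathcal{CN}(0,1+\sigma)$. With $M=\mathbb E[\bar uu']$, Cauchy-Schwarz therefore gives

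$$\mathbb E[\bar u'uQ]=qM+O(\sigma\delta).$$

The same conditional mean, and Gaussian integration by parts in $w$, give

$$(1+\sigma)M=\sigma\mathbb E[|u|^2Q]+\sqrt\sigma\,\mathbb E[\bar u\,e'^*w],\qquad\mathbb E[\bar u\,e'^*w]=\sqrt\sigma\big(M-\mathbb E[\bar uu''e'^*e'']\big).$$

Since $e'^*e''$ has the law of $Q$, we obtain $M=\sigma q(1-M)+O(\sigma\delta)$. Hence $\mathbb E[\bar u'uQ]=h_\sigma(q)+O(\sigma\delta)$. Convexity of $\tilde F$ and (12) prove the lemma. ∎

**Interpolation.** For $0\le v\le s^2/(1+s)$, let

$$\Phi(v)=s^2\phi_s(v/s^2)=\max_{0\le q\le1}\{vq-g(sq)\}.$$

We claim that, with $v_\omega$ restricted to this interval,

$$F(s,0)=\max_v\Big\{F(0,v)-\sum_\omega\Phi(v_\omega)\Big\}+O(R^{2-1/48}).\tag{13}$$

Let $P=\lceil R^{1/48}\rceil$, $\sigma_j=s(1-j/P)$ and $H_j(q)=g(\sigma_jq)-g(\sigma_{j+1}q)$. Each $H_j$ is increasing and convex. It differs from $(s/P)h_\sigma$ by at most $s^2/P^2$ for $\sigma\in\{\sigma_j,\sigma_{j+1}\}$. Each step below therefore has error at most $\Delta=CR^{2-1/24}$.

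For the upper bound, start from $v^0=0$. Take $q^j$ from Lemma 3 at $(\sigma_j,v^j)$, and set $v_\omega^{j+1}=v_\omega^j+H_j'(q_\omega^j)$. This stays in range because $\sum_jH_j'(1)=s^2/(1+s)$. For any $q_\omega\in[0,1]$, the lemma and convexity of $H_j$ give

$$F(\sigma_{j+1},v^{j+1})-F(\sigma_j,v^j)\ge\sum_\omega\big[H_j'(q_\omega^j)q_\omega-H_j(q_\omega)\big]-\Delta.$$

Summing over $j$ and maximizing over $q$ yields $F(s,0)\le F(0,v^P)-\sum\Phi(v_\omega^P)+P\Delta$.

For the lower bound, fix $v$ and choose $q_\omega$ with $v_\omega=\sum_jH_j'(q_\omega)$. Now set $v_\omega^{j+1}=v_\omega^j+H_j'(q_\omega)$, and apply the lemma at $(\sigma_{j+1},v^{j+1})$. Convexity gives

$$F(\sigma_j,v^j)-F(\sigma_{j+1},v^{j+1})\ge\sum_\omega\big[H_j(q_\omega)-H_j'(q_\omega)q_\omega\big]-\Delta.$$

Summing proves (13).

**Passage to the continuum.** Center a lattice cell at each frequency. Call it *interior* if it lies in $R(\square\setminus\epsilon\square)$. The other cells meeting this set have total area $O(R)$. Say that $v$ and $\mu$ *match* if $v_\omega/s^2$ is the average of $\mu(\cdot/R)$ on every interior cell.

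Every $v$ has a matching step function $\mu$, zero off the interior cells. Every $\mu$ has a matching $v$, zero off those cells. By Jensen's inequality, neither replacement increases the cost, which is $\sum\Phi(v_\omega)$ for $v$ and $R^2\frac\kappa{8\pi^2}\int\phi_s(\mu)$ for $\mu$.

For a matching pair,

$$\Big|2\sum_\omega v_\omega\cos(\omega\cdot x)-R^2V_\mu(Rx)\Big|\le CR+CR^2|x|,$$

and $R^2V_\mu(R\,\cdot)$ is $CR^3$-Lipschitz. Compare the Gram kernels

$$G_0=2\sum_\omega v_\omega\operatorname{Re}Q_\omega,\qquad G_1=R^2\int_0^1V_\mu\big(R(B_t'-B_t)\big)dt.$$

Their divergences are $F(0,v)$ and, by Brownian scaling, $\Psi_{R^2}(V_\mu)$. Apply (8) conditionally on $S_{\lceil R\rceil}$ and use (9). This gives

$$|F(0,v)-\Psi_{R^2}(V_\mu)|\le C\big(R^{3/2}+R^3K^{-1/2}\big).$$

By (2), the last term is $O(R^{2-\eta/2})$. Lemma 1(a) and (13) now prove Proposition 1. ∎

## Appendix D. Recovery above the threshold

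We show that the lowest frequencies reveal almost nothing new about the trajectory, and that this forces it to be known already at their scale.

Write $f_\epsilon=f_\epsilon(s_0,\kappa)$, so that $f_0>0$. Put

$$a_\epsilon=\frac{\kappa\epsilon^2}{2\pi^2},\qquad m_0=\frac1{1+s_0},\qquad g_0=m_0-\phi_{s_0}(m_0)=\lim\frac{g(s)}{s^2}.$$

**Step 1.** We claim that, along some sequence $\epsilon\to0$,

$$f_0-f_\epsilon\ge a_\epsilon(g_0-o(1)).\tag{14}$$

Choose $\mu_\epsilon$ within $\epsilon^3$ of the supremum defining $f_\epsilon$. Truncation gives $f_\epsilon\ge f_0-C\epsilon^2$, so these functions asymptotically maximize $f_0$. Pass to a sequence converging weakly in $L^2$ to some $\mu_*$.

On the admissible set, weak convergence of $\mu$ implies bounded, locally uniform convergence of $V_\mu$. By (8) and Lemma 1(a), $\psi(V_\mu)$ is therefore weakly continuous. The cost is weakly lower semicontinuous, so $\mu_*$ is a maximizer.

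Moreover, $\phi_{s_0}''\ge1$. The value of (5) at $(\mu_\epsilon+\mu_*)/2$ is thus at least $f_0-o(1)+c\|\mu_\epsilon-\mu_*\|_2^2$. This forces strong convergence, and hence $V_{\mu_\epsilon}\to V_{\mu_*}$ uniformly. Since $V_{\mu_*}$ vanishes at infinity, Lemma 1(b) applies to $V_{\mu_\epsilon}$ for small $\epsilon$, with $\gamma=f_0/2$ and a fixed $A_0$.

Now add $m_01_{\epsilon\square}$ to $\mu_\epsilon$. The cost grows by $a_\epsilon\phi_{s_0}(m_0)$. The added kernel is at least $2a_\epsilon m_0(1-\min(2,\epsilon^2|x|^2))$. Introduce it as an additional channel, with SNR increasing from $0$ to $1$. By (7) and Lemma 1(b), $\psi$ grows by at least $a_\epsilon m_0(1-\epsilon^2A^2-2\delta)$. Letting $\epsilon\to0$ and then $\delta\to0$ proves (14).

**Step 2.** In model (4), reveal first the frequencies outside $\Omega_{\epsilon R_*}$, and then those inside, one at a time. Let $I_\omega=I(\tau;z_\omega\mid\text{earlier data})$. Revealing $z_\omega$ increases the divergence by $g(s)-I_\omega$. Proposition 1, (3) and (14) give

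$$\limsup\frac1{|\Omega_{\epsilon R_*}|}\sum_{\omega\in\Omega_{\epsilon R_*}}\frac{I_\omega}{s^2}=o(1)\qquad(\epsilon\to0).\tag{15}$$

Let $\tau'$ be a posterior sample given the earlier data, and let $P_\tau$ be the law of $z_\omega$ given $\tau$. Pinsker's inequality and the triangle inequality give $\mathbb E\,\mathrm{TV}(P_\tau,P_{\tau'})^2\le2I_\omega$. On the other hand, the event $|e_\omega(\tau)^*z_\omega|^2>1$ shows that

$$\mathrm{TV}(P_\tau,P_{\tau'})\ge e^{-1/(1+s)}-e^{-1/(1+s|Q_\omega|^2)}\ge cs(1-|Q_\omega|^2).$$

Hence $1-\mathbb E|Q_\omega|^2\le C\sqrt{I_\omega}/s$. This remains true for the full posterior, because $\mathbb E|Q_\omega|^2=\mathbb E\|\langle e_\omega'e_\omega'^*\rangle\|_{\rm HS}^2$ can only increase with more data.

Finally, $\mathbb E|Q_\omega|^2=\mathbb E\cos(\omega\cdot x)$, where $x$ is the error vector of a random pair of frames. By the usual bound on the Dirichlet kernel, the average of $\cos(\omega\cdot x)$ over $\Omega_{\epsilon R_*}$ is at most $1/2$ when $|x|_{\mathbb T}\ge C/(\epsilon R_*)$. Returning to pixels, (15) gives $\limsup\mathbb P(\mathcal E>C/(\epsilon W))=o(1)$. This proves Theorem 1(ii). ∎

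## Appendix E. Impossibility below the threshold

Assume $\kappa<\kappa_c(s_0)$. Let $\mathbb P_\otimes$ be the law of two independent prior samples $(u,\tau)$ and $(u',\tau')$. All norms $\|\cdot\|_p$ below refer to this law.

### Independent trajectories

**Lemma 4.** *Let $1\le r\le R_*$, and let $\mathcal A$ be a set of observed frequencies with $r<|\omega|_\infty\le2r$. Put $X=s^2\sum_{\mathcal A}|Q_\omega|^2$ and $\bar X=\mathbb E_\otimes X$. Then $\bar X\le C$ and, for $p\ge2$ and $\omega\in\mathcal A$,*

$$\|Q_\omega\|_p\le\frac{C\sqrt p}r,\qquad\big\|\max_{\mathcal A}s|Q_\omega|\big\|_p\le\frac{C\sqrt p}{r^{1-2/p}},\qquad\|X-\bar X\|_p\le\frac{Cp^{3/2}\sqrt{\log2r}}r.$$

*Proof.* We use the Burkholder-Davis-Gundy (BDG) inequality for continuous martingales, whose $L^p$ constant is $O(\sqrt p)$. Let $b=B'-B$. Take any set $\mathcal T\subset[0,1]$ whose points are at least $1/K$ apart. Itô's formula gives

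$$Q_\omega^{\mathcal T}:=\frac1K\sum_{t\in\mathcal T}e^{\mathrm i\omega\cdot b_t}=\gamma_\omega(0)+\int_0^1\gamma_\omega(t)e^{\mathrm i\omega\cdot b_t}\,\mathrm i\omega\cdot db_t,\tag{16}$$

where
$$\gamma_\omega(t)=\frac1K\sum_{t'\in\mathcal T,\ t'\ge t}e^{-|\omega|^2(t'-t)}\le\frac1K+\frac1{|\omega|^2}\le\frac2{r^2}.$$
BDG gives the first estimate. Summing second or $p$th moments and using (3) bounds $\bar X$ and the maximum.

We next show that, for deterministic coefficients $|a_\omega|\le s^2/r$,

$$\Big\|\sum_{\mathcal A}a_\omega Q_\omega^{\mathcal T}\Big\|_p\le\frac{Cp\sqrt{\log2r}}r.\tag{17}$$

The mean is $O(1/r)$. By (16), the centered sum is $\int\chi_t(b_t)\cdot db_t$, where $\chi_t$ is a trigonometric polynomial with coefficients $O(s^2/r^2)$. Thus $|\chi_t|\le C$. Parseval's identity and $\ell^2s^2=\kappa$ show that $|\chi_t|^2$ has integral at most $C/r^2$ over one period.

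Since $\ell\ge c$, the transition density of $b$ modulo $\ell$ over a time $y\le1$ is at most $C/y$. Therefore

$$\mathbb E_\otimes\Big[\int_t^1|\chi_y(b_y)|^2dy\,\Big|\,\mathcal F_t\Big]\le C\int_0^1\min\Big(1,\frac1{r^2y}\Big)dy\le\frac{C\log2r}{r^2}.$$

Ordering the time variables bounds the $k$th moment of the full integral by $k!\,(Cr^{-2}\log2r)^k$. BDG now gives (17).

Finally, take $\mathcal T=\{i/K\}$ and apply Itô's formula to the squared modulus of the martingale in (16). The drift is deterministic, so $X-\bar X=\int_0^1\Xi_t\cdot db_t$, with

$$\Xi_t=2s^2\operatorname{Re}\sum_{\mathcal A}\mathrm i\omega\,\gamma_\omega(t)\,\frac1K\sum_{i/K<t}e^{\mathrm i\omega\cdot(b_t-b_{i/K})}.$$

For fixed $t$, time reversal and (17) give $\|\Xi_t\|_p\le Cp\sqrt{\log2r}/r$. BDG and Minkowski's inequality finish the proof. ∎

### Domination of the posterior

Write $z_{\le R}$ for the data in $\Omega_R$, and $z_{>R}$ for the rest.

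**Lemma 5.** *Let $2\le R\le R_*$, and let $\tau'$ be a posterior sample given $z_{\le R}$. For every $x_0\ge(\log R)^2$ and every set $\mathcal B$ of pairs of trajectories,*

$$\mathbb P((\tau,\tau')\in\mathcal B)\le e^{2x_0}\mathbb P_\otimes(\mathcal B)+Cx_0^{-c}.$$

*Proof.* We may assume that $x_0$ is large. Choose $\beta\in(0,1)$ with $(1+\beta)^4\kappa<\kappa_c(s_0)$. Multiplying the amplitude by $1+\beta$ changes the parameters to $(1+\beta)^2s\ge s_0$ and $(1+\beta)^4\kappa$, for which $f_0=0$. By Proposition 1, the amplified data have divergence at most $Cr^{2-c_0}$ at every cutoff $2\le r\le R_*$.

Let $O=2s\operatorname{Re}\sum_{\Omega_R}\bar u_\omega'u_\omega Q_\omega$. For $x\ge x_0$, let $r$ be the least power of two exceeding $x^{1/2+c_0/8}$. Then $r^{2-c_0}\le Cx^{1-c_0/4}$. Split $O=O_{\rm lo}+O_{\rm hi}$ at frequency $r$, with $O_{\rm hi}=0$ if $r\ge R$.

Under $\mathbb P_\otimes$ and given the paths, $O_{\rm hi}$ is a sum of independent standard Laplace variables with coefficients $s|Q_\omega|$. The moment form of Bernstein's inequality gives

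$$\|O_{\rm hi}\|_p\le C\sqrt p\,\Big\|s^2\sum_{\rm hi}|Q_\omega|^2\Big\|_p^{1/2}+Cp\,\big\|\max_{\rm hi}s|Q_\omega|\big\|_p.$$

Take $p=3x$ and sum Lemma 4 over dyadic shells. The first norm on the right is at most $C\log R+Cx^{3/2}r^{-1}\sqrt{\log2r}=o(x)$, and the second is $o(1)$. With $y=\beta x/8$, Markov's inequality gives

$$\mathbb P_\otimes(O_{\rm hi}>y)\le e^{-3x}.\tag{18}$$

For a set $\mathcal C$ of candidates, which may depend on the truth, let $\mathcal L(\mathcal C)$ be the prior integral of their weights. Its posterior probability is $\mathcal L(\mathcal C)/\mathcal L$, and $\mathbb E\mathcal L(\mathcal C)=\mathbb E_\otimes[e^O1_{\mathcal C}]$. Using (18) and the second bound in (10),

$$\mathbb P(\mathcal B,\ O\le x_0)\le e^{2x_0}\mathbb P_\otimes(\mathcal B)+e^{-x_0},\qquad\mathbb P(O\le2x,\ O_{\rm hi}>y)\le2e^{-x/2}.$$

It remains to treat $\mathcal C=\{O>x,\ O_{\rm hi}\le y\}$, on which $O_{\rm lo}>x/2$. Let $\tilde{\mathcal L}=\mathcal L_{\rm lo}\langle e^{\beta O_{\rm lo}}\rangle_{\rm lo}$ be computed from the low frequencies only. Averaging over the high-frequency noise gives

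$$\mathbb E[\mathcal L(\mathcal C)\mid u,\tau,w_{\rm lo}]\le e^{y-\beta x/2}\tilde{\mathcal L}=e^{-3y}\tilde{\mathcal L}.$$

By both bounds in (10), $\mathbb E(\log\tilde{\mathcal L})_+$ is at most $2$ plus the divergence of the amplified low frequencies. So $\mathbb P(\tilde{\mathcal L}>e^y)\le Cx^{-c_0/4}$. Discarding this event and $\{\mathcal L<e^{-y}\}$ yields $\mathbb P(\mathcal C)\le Cx^{-c_0/4}+2e^{-y}$.

Sum the resulting bounds on $\mathbb P(x<O\le2x)$ over $x=2^jx_0$. ∎

### High frequencies can be simulated

**Lemma 6.** *There is $c_1\in(0,1)$ with the following property. Let $\theta=\theta(\tau)$ take at most $m$ values, and let $2\le R\le R_*$ be a power of two. Replacing $z_{>R}$ by a suitable independent Gaussian vector changes the law of $(\theta,z_{\le R},z_{>R})$ by at most $CmR^{-c_1}$ in total variation.*

*Proof.* Consider the shell $r<|\omega|_\infty\le2r$, where we may assume that $r$ is large. In the notation of Lemma 4, let

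$$\mathcal G=\big\{X\le\bar X+r^{-1/2},\ \max s|Q_\omega|\le r^{-1/2}\big\}.$$

That lemma, with $p=r^{1/4}$, gives $\mathbb P_\otimes(\mathcal G^c)\le2e^{-r^{1/4}}$. By Lemma 5 with $x_0=r^{1/5}$, two posterior samples given $z_{\le2r}$ lie outside $\mathcal G$ with probability at most $Cr^{-c}$.

Let $\delta$ be the corresponding probability when $\theta$ is also revealed. If $\nu$ is the original posterior, the new pair law has density $1_{\theta=\theta'}/\nu(\theta)$ with respect to $\nu\otimes\nu$. Treating separately the values of $\theta$ with posterior mass below $r^{-c/2}$ gives $\delta\le Cmr^{-c/2}$.

Let $\mathbb E_0$ refer to the law in which $(\theta,z_{\le r})$ has its true distribution and the shell is independent pure noise. Let $\mathcal L$ be the density of the true law with respect to it. Let $\Pi$ be the probability of $\mathcal G$ for two posterior samples given $(\theta,z_{\le2r})$. Then $\mathbb E_0[\mathcal L(1-\Pi)]=\delta$.

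For $A\succeq0$, let $\Lambda_A$ be the density of $\mathcal{CN}(0,I+A)$ relative to $\mathcal{CN}(0,I)$. Gaussian integration gives

$$\mathbb E_0[\Lambda_A\Lambda_{A'}]=\det(I-AA')^{-1},\qquad\Lambda_A^2=\det(I-A^2)^{-1}\Lambda_{2A(I-A)^{-1}},$$

provided that the eigenvalues of $AA'$, respectively $A$, are below one.

Put $\Gamma_\omega=\mathbb E[e_\omega e_\omega^*]$, and let $\Lambda=\prod\Lambda_{s\Gamma_\omega}$ over the shell. The entries of $\Gamma_\omega$ are $K^{-1}e^{-|\omega|^2|i-j|/(2K)}$, so its row sums give $\|\Gamma_\omega\|_{\rm op}\le C/r^2$. Also $\bar X=s^2\sum\operatorname{tr}\Gamma_\omega^2$. Given $\tau$, the shell has density $\prod\Lambda_{se_\omega e_\omega^*}$. Therefore

$$\begin{aligned}
\mathbb E_0[\mathcal L^2\Pi]&\le\sup_{\mathcal G}\prod(1-s^2|Q_\omega|^2)^{-1}\le e^{\bar X}+Cr^{-1/2},\\
\mathbb E_0[\mathcal L\Lambda]&=\mathbb E\prod(1-s^2e_\omega^*\Gamma_\omega e_\omega)^{-1}\ge e^{\bar X},\\
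\mathbb E_0[\Lambda^2]&=\prod\det(I-s^2\Gamma_\omega^2)^{-1}\le e^{\bar X}+Cr^{-4},\\
\mathbb E_0[\mathcal L\Lambda^2]&\le\mathbb E_0[\Lambda^2]\prod(1-Cs^2/r^2)^{-1}\le C.
\end{aligned}$$

The second line uses Jensen's inequality, and the last uses (3). Expanding the square and applying Cauchy-Schwarz,

$$\mathbb E_0(\mathcal L\Pi-\Lambda)^2\le Cr^{-1/2}+2\mathbb E_0[\mathcal L\Lambda(1-\Pi)]\le C(r^{-1/2}+\sqrt\delta).$$

Hence $\mathbb E_0|\mathcal L-\Lambda|\le Cmr^{-c_1}$. Replace the dyadic shells above $R$ one at a time, starting with the highest, and sum the errors. ∎

### Proof of Theorem 1(i)

It suffices to treat small fixed $\epsilon$. Let $R$ be the least power of two exceeding $\epsilon^{-5/c_1}$. Eventually $R\le R_*$. Let $p_{ij}$ be the probability that the estimator has normalized error at most $\epsilon$ on the pair $(i,j)$, and let $\bar p$ be its average over pairs.

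Let $\theta$ be the square of an $\epsilon$-grid containing $\tau_i-\tau_j$, with one exceptional value when $|\tau_i-\tau_j|>1/\epsilon$. It takes $O(\epsilon^{-4})$ values, and the exception has probability $O(\epsilon^2)$. Run the estimator with the simulated high frequencies of Lemma 6. With probability at least $p_{ij}-C\epsilon$, its output is within $\epsilon$ of the square $\theta$, and hence within $3\epsilon$ of the truth.

This output is conditionally independent of $\tau$ given $z_{\le R}$. Let $\tau'$ be a posterior sample given $z_{\le R}$, and put $d=\tau'-\tau$. By Jensen's inequality, the output is within $3\epsilon$ of both relative shifts with probability at least $(p_{ij}-C\epsilon)_+^2$. Averaging over pairs,

$$(\bar p-C\epsilon)_+^2\le\mathbb P(|d_i-d_j|_{\mathbb T}\le6\epsilon).\tag{19}$$

Let $\mathcal D(x)$ be the average of $\cos(\omega\cdot x)$ over all lattice points with $|\omega|_\infty\le1/(12\epsilon)$. There are at least $c/(s\epsilon)^2$ of them. We have $\mathcal D\ge1/2$ on $|x|_{\mathbb T}\le6\epsilon$. The Fourier coefficients of $\mathcal D^2$ are at most $Cs^2\epsilon^2$ and vanish beyond frequency $1/\epsilon$. Hence the fraction of pairs with $|d_i-d_j|_{\mathbb T}\le6\epsilon$ is at most

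$$C\epsilon^2(1+X),\qquad X=s^2\sum_{\Omega_{1/\epsilon}}|Q_\omega|^2.$$

The first estimate of Lemma 4 gives $\|X\|_p\le Cp\log(1/\epsilon)$. Thus $\mathbb P_\otimes(X>1/\epsilon)\le\exp(-\epsilon^{-1/2})$. Lemma 5, with $x_0=\epsilon^{-1/4}\ge(\log R)^2$, gives $\mathbb P(X>1/\epsilon)\le C\epsilon^c$. The right side of (19) is therefore at most $C\epsilon^c$, and so is $\bar p$ after decreasing $c$. ∎

## Appendix F. Analysis of the efficient estimator

Constants in this appendix are absolute. Every cutoff used by the estimator tends to infinity.

**Cost.** Counting integer increments gives $\log|\mathcal P_R|\le CR^2/h^2$. The initial enumeration thus involves $R_*^{o(1)}$ paths. For fixed $x$, the score is a sum over blocks of functions of $y^{(j)}$. Dynamic programming, with the position and the length used so far as its state, maximizes it in polynomial time.

**Uniform accuracy of the score.** Let $\mathcal D_R(x)$ be the average of $\cos(\omega\cdot x)$ over $\Omega_R$. Then

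$$\mathbb E[\mathcal S_R(x,y)\mid\tau]=\frac1{K^2}\sum_{i,j}\mathcal D_R\big((y_i-\tau_i)-(x_j-\tau_j)\big).\tag{20}$$

Given $\tau$, the terms indexed by $\omega$ in the definition of the score are independent, with subexponential norm at most $C(1+s)$. By Bernstein's inequality and (3), a deviation larger than $h$ has probability at most $2\exp(-c\kappa h^2R^2/(1+s)^2)$.

Suppose $\kappa\ge C(1+s_0)^2/h^4$. With probability at least $1-e^{-R^2}$, the deviation is then at most $h$ for all $x,y\in\mathcal P_{R/2}\cup\mathcal P_R$.

Let $\tau^R$ equal, on block $j$, the point of $(h/R)\mathbb Z^2$ nearest to $B_{j/J}$. Chebyshev's inequality over the independent blocks and Doob's inequality show that, with probability at least $1-C/R^2$,

$$\tau^R\in\mathcal P_R,\qquad\frac1K\sum_i|\tau_i^R-\tau_i|\le\frac{3h}R,\qquad\sup_{t\le1}|B_t|\le R.$$

The failure probabilities sum to $o(1)$ over all stages. Assume that none of these events fails.

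**Induction.** Put $d_R(x)=\min(1,R^2|x|_{\mathbb T}^2)$ and

$$\operatorname{err}_R(x)=\min_o\frac1K\sum_id_R(x_i-\tau_i-o).$$

The Dirichlet kernel satisfies $c\,d_R\le1-\mathcal D_R\le C\,d_R$. Its derivatives of order $k\le3$ are at most $CR^k$, and its Hessian is at most $-cR^2I$ on a ball of radius $c/R$ about zero.

At the first stage, (20) is at least $1-Ch$ at $(\tau^R,\tau^R)$. The same holds at the maximizer, with a larger $C$. Choosing the best $j$ in (20) gives $\operatorname{err}_R(x)\le Ch$.

At a later stage, suppose $\operatorname{err}_R(x)\le\epsilon_0$, with minimizing offset $o$. Define

$$G(a)=\frac1K\sum_j\mathcal D_R\big(a-(x_j-\tau_j)\big).$$

For $k\le2$, the derivatives of order $k$ of $G$ and of $\mathcal D_R(\cdot-o)$ differ by at most $CR^k\sqrt{\epsilon_0}$. Fix $\epsilon_0$ to be a small absolute constant. Then $G$ is uniformly concave on a ball of radius $c/R$ about $o$, and it attains its global maximum at a point $o'$ in the inner half of that ball. Outside the ball, $G$ lies below its maximum by an absolute constant. Consequently,

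$$G(o')-G(a)\ge c\,d_R(a-o')\qquad\text{for all }a.\tag{21}$$

Modulo the period, $o'$ is within $C/R$ of some $x_j-\tau_j$. Since $x$ starts at zero, $o'$ has a representative of length $O(R/h)$. Translating $\tau^R$ by the nearest lattice point to this representative gives a path in $\mathcal P_R$ for which (20) is at least $G(o')-Ch$.

The maximizer $y$ therefore satisfies $K^{-1}\sum_iG(y_i-\tau_i)\ge G(o')-Ch$. By (21), $\operatorname{err}_R(y)\le Ch$, with the same constant at every stage. Since $\operatorname{err}_{2R}\le4\operatorname{err}_R$, the induction closes once $4Ch\le\epsilon_0$.

At the last stage, Markov's inequality gives $\mathbb P(\mathcal E>\epsilon/W)\le Ch/\epsilon^2+o(1)$ in pixel units. Taking $h=c\epsilon^3$ proves Theorem 2. ∎
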